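\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Newton's Problem of Minimal Resistance\\ for Wings with Monotone Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the plane, Newton's problem for monotone profiles of half-width $r$ and
height $H$ was solved by Silva and Torres: the least resistance $P$ is
$r-H/2$ for $H\le r$, and $r^3/(r^2+H^2)$ otherwise. A plane profile is the
cross-section of a wing. We ask how much of $P$ can be saved if the section
varies periodically along the span while remaining monotone. Our wings are
piecewise smooth and may have vertical walls, and their resistance is computed
from the true billiard trajectories. We prove that: (i) with one impact per
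particle, the resistance is at least $\frac49\,r^3/(r^2+H^2)$ for
$H\ge\frac{\sqrt3}{3}r$, and at least $\frac r2-\frac{\sqrt3}{6}H$ otherwise,
and this bound is the exact infimum in every dimension $d\ge4$; (ii) in
dimension three the single-impact infimum is strictly larger, but at most
$c_0P$, $c_0\approx0.6435$, a factor which becomes exact as $H/r\to0$;
(iii) with two or more impacts, the infimum is
$\frac12(r-H\arsinh(r/H))$ in every dimension $d\ge3$.
\end{abstract}

\begin{center}
{\bf Mathematics Subject Classification:} 49Q10 (49K30, 37C83, 28A75).
\end{center}

\section{Introduction}

Newton's aerodynamical problem asks for the body, of given base and height,
that receives the least momentum from a parallel flow of non-interacting,
elastically reflected particles. Newton considered convex bodies of
revolution. Later work has treated convex bodies without symmetry \cite{BrFK};
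non-convex bodies that each particle hits only once \cite{BFK,BK,CL}; and
bodies with several impacts \cite{P03,PA}. Plakhov \cite{P16} found the
infimum over all piecewise smooth graphs with a given bounded convex base in
$\mathbb R^2$. It is the same for one impact as for arbitrarily many, and it
is approached by a plateau crossed by narrow valleys, built by Besicovitch's
method. For single-impact hollows in a flat surface, the least resistance,
relative to that of the flat surface, is $1/2$ in space \cite{P14}. In the
plane Akopyan and Plakhov \cite{AP} proved that it is
\[
c_0=\frac\pi2-2\arctan\frac12\approx0.6435 .
\]

Our starting point is the restricted two-dimensional problem of Silva and
Torres \cite{ST} (see also \cite{TP}), where the profile is required to be
monotone, but not convex. Its minimum is
\[
P=r-\frac H2\quad(H\le r),\qquad P=\frac{r^3}{r^2+H^2}\quad(H\ge r),
\]
attained by a trapezoid and by a triangle, respectively. This is also the
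resistance, per unit of span, of a wing of constant section. Here we keep
every section monotone, allow vertical walls, and let the section vary
periodically along the span. The answer involves two further quantities,
\[
S=\begin{cases}
\dfrac r2-\dfrac{\sqrt3}{6}H & \text{if } H\le\frac{\sqrt3}{3}r,\\[3mm]
\dfrac49\,\dfrac{r^3}{r^2+H^2} & \text{if } H\ge\frac{\sqrt3}{3}r,
\end{cases}
\qquad\qquad
T=\frac12\Bigl(r-H\arsinh\frac rH\Bigr).
\]
Let $R_{d,m}$ be the infimum of the resistance of such wings in
$\mathbb R^d$, with at most $m$ impacts per particle. In the plane
$R_{2,m}=P$ for all $m$. We prove that, for all $r,H>0$,
\begin{gather*}
R_{d,m}=T\quad(d\ge3,\ m\ge2),\qquad\qquad R_{d,1}=S\quad(d\ge4),\\
T<S<R_{3,1}\le c_0P ,
\end{gather*}
and that $R_{3,1}/P\to c_0$ as $H/r\to0$. Thus monotonicity separates one
impact from two, in contrast with \cite{P16}, and it separates dimension
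three from all higher dimensions. We also show that Plakhov's infimum over a
disc is approached, with two impacts, by bodies that are monotone along every
radius. We do not determine the exact value of $R_{3,1}$.

Several ideas in the constructions are Plakhov's \cite{P14,P16}: evacuating
the particles through valleys of small area, obtaining such valleys from sets
of Kakeya type, and focusing a beam before a second reflection. Our task is to
make them compatible with monotonicity. The grooves that give the bound $c_0P$
have the profile found in \cite{AP}. To our knowledge the value $S$, its
sharpness, the lower bounds in dimension three and the monotone double-impact
bodies are new.

\section{Single-impact and multiple-impact problems}

Let $d\ge2$. The horizontal coordinates are
$X=(x,z)\in[0,r]\times\mathbb R^{d-2}$, where $x$ is the distance from the
edge of the wing and $z$ runs along the span. A \emph{wing} is a function
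$y:[0,r]\times\mathbb R^{d-2}\to[0,H]$ such that:
\begin{itemize}
\item[(a)] every section $y(\cdot,z)$ is non-decreasing;
\item[(b)] $y$ is periodic in each coordinate of $z$, the periods being free;
\item[(c)] $y$ is of class $C^1$ outside finitely many smooth hypersurfaces
per period. There it may have edges or jumps, and it takes its lower limit as
value.
\end{itemize}
The body consists of the base plate, at height $0$, and the region between
the plate and the graph. It is one half of a body symmetric about $x=r$. A
jump is a vertical wall; since walls are allowed, the bounds $0\le y\le H$
replace the boundary conditions of \cite{ST}.

Particles fall vertically with unit speed, move on or above the graph, and
are reflected elastically. As in \cite{AP,P16}, a straight path that merely
touches the body is not reflected. For $m\in\{1,2,\dots,\infty\}$, let
$\mathcal W_{d,m}$ be the class of wings for which almost every particle has
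finitely many impacts, at most $m$, all at regular points of the surface, and
for which the vertical component $v^+(X)$ of the final velocity is
measurable. Writing $\langle\cdot\rangle$ for the mean in $z$, we put
\[
R[y]=\Bigl\langle\int_0^r\frac{1+v^+(x,z)}{2}\,dx\Bigr\rangle,
\qquad R_{d,m}=\inf_{y\in\mathcal W_{d,m}}R[y].
\]

Let $p=\partial_xy\ge0$ and $q=\nabla_zy$. After its first impact, a particle
follows the ray
\begin{equation}\label{ray}
\Bigl(x-tp,\ z-tq,\ y(x,z)+\frac t2\,(1-p^2-|q|^2)\Bigr),\qquad t\ge0 .
\end{equation}
We distinguish two cases. In the \emph{single-impact problem}, $m=1$, we have
for almost every $(x,z)$
\begin{equation}\label{sic}
y(x-tp,z-tq)\le y(x,z)+\frac t2\,(1-p^2-|q|^2)
\qquad(t\ge0,\ tp\le x),
\end{equation}
and $R[y]$ is Newton's integral
\begin{equation}\label{newton}
\Bigl\langle\int_0^r\frac{dx}{1+p^2+|q|^2}\Bigr\rangle .
\end{equation}
In the \emph{multiple-impact problem}, $m\ge2$, the integral \eqref{newton}
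is in general not the resistance. For $d\ge3$, rapid oscillations in $z$ make
it arbitrarily small, so the later impacts cannot be ignored.

\section{Bounds common to both problems}

Each impact adds to the velocity a non-negative multiple of the outer normal.
The vertical component of this normal is non-negative and, by (a), its
$x$-component is non-positive. Hence \emph{the vertical velocity of a particle
never decreases}, and no particle crosses the plane of symmetry $x=r$. It
follows that neither walls nor further impacts change the result of \cite{ST}.

\begin{proposition}
$R_{2,m}=P$ for every $m$.
\end{proposition}

\begin{proof}
Since the vertical velocity never decreases, $R[y]\ge\int_0^rf(p)\,dx$, where
$f(p)=1/(1+p^2)$. Let $k=\max\{1,H/r\}$. For $p\ge0$,
\[
f(p)-f(k)-f'(k)(p-k)=\frac{(p-k)^2(k^2+2kp-1)}{(1+k^2)^2(1+p^2)}\ge0 .
\]
As $\int_0^rp\,dx\le H$, we get $R[y]\ge rf(k)+f'(k)(H-kr)=P$. The concave
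profile $\min\{kx,H\}$ gives equality, with one impact.
\end{proof}

The next bound is known for graphs over a bounded convex base
\cite[Theorem~2]{P16}. We include the argument for wings.

\begin{proposition}\label{prop:T}
$R_{d,m}\ge T$ for all $d$ and $m$.
\end{proposition}

\begin{proof}
Suppose that $v^+(x,z)<0$. The vertical velocity of the particle is at most
$v^+$ at all times, and it cannot go through the base plate. So it leaves
across the edge, after covering a horizontal distance at least $x$ while
descending at most $H$. Therefore $v^+\ge-H/\sqrt{H^2+x^2}$, which is also
true if $v^+\ge0$. Finally,
\begin{equation}\label{T}
\frac12\int_0^r\Bigl(1-\frac{H}{\sqrt{H^2+x^2}}\Bigr)dx=T .
\end{equation}
\end{proof}

\section{Multiple-impact problem}

We construct wings in $\mathcal W_{3,2}$ whose resistance tends to $T$. The
first impact gives a particle the required vertical velocity and sends it
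along the span. The second, on a vertical wall, turns it towards the edge.

By scaling we take $r=1$. Fix $\eta\in(0,\frac12)$ and put
\[
k(x)=\frac{(1-2\eta)H}{x+\eta},\qquad s(x)=k(x)+\sqrt{1+k(x)^2},\qquad
h(x)=(1-2\eta+\eta x)H .
\]
Let $\delta=1/n$ with $n$ a large integer, $\ell=\delta^5$ and $x_j=j\ell$.
The constants in $O(\cdot)$ may depend on $\eta$ and $H$. Let $g$ be the
continuous function on $[0,1]$, with $g(0)=0$, which is locally constant
except on a short interval centred at each $x_j$, $1\le j<1/\ell$. On each of
these intervals it rises by $\ell^2$, with slope $\tan\alpha$, where
$\alpha=\frac\pi4-\delta^{5/2}$. Thus $0\le g\le\ell$. Put
$F_j=(x_j,g(x_j))$. On the period $-\delta^2<z<\delta$ define
\begin{equation}\label{double}
y(X)=\begin{cases}
H & \text{if } z<g(x) \quad\text{(the rib)},\\
h(x_j)+s(x_j)\,|X-F_j| & \text{if } z>\delta^2,\ x_j<x<x_{j+1},\ j\ge1
\quad\text{(cell $j$)},\\
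0 & \text{elsewhere.}
\end{cases}
\end{equation}
We call $g(x)<z<\delta^2$ the channel. For small $\delta$ we have
$(1-2\eta)H\le y<H$ on the cells.

Let us check (a). For $z<\delta^2$ it holds because $g$ is non-decreasing.
Inside cell $j$, the distance $|X-F_j|$ increases with $x$. At a point $X$ on
the common side of cells $j$ and $j+1$, both $|X-F_j|$ and $|X-F_{j+1}|$ are
$O(\delta)$, and they differ by $O(\ell^2/\delta^2)$. The function $s$ is
Lipschitz. So the jump of $y$ from cell $j$ to cell $j+1$ is
\begin{equation}\label{jump}
\eta H\ell+O(\ell\delta)>0 .
\end{equation}

Now follow a particle that falls on cell $j$. By \eqref{ray}, its horizontal
projection moves straight towards $F_j$, and it descends with slope
$(s(x_j)^2-1)/(2s(x_j))=k(x_j)$. This is less than $s(x_j)$, so it stays above
the cell. Its horizontal direction is $-(\sin\theta,\cos\theta)$, with
$0<\theta=O(\ell/\delta^2)=O(\delta^3)$. Since $0\le g'<1$, it first meets the
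wall of the rib over $F_j$, which is a regular point of that wall. The
reflection preserves the slope of descent and changes the horizontal direction
to
\[
(-\cos\chi,\ \sin\chi),\qquad \chi=2\delta^{5/2}-\theta>0 .
\]
The particle now moves away from the rib. It reaches $x=0$ with
$z\le\ell+O(\delta^{5/2})<\delta^2$, so it remains in the channel. Its whole
horizontal path has length $x_j+O(\delta)<x_j+\eta$. It therefore descends
less than $(1-2\eta)H$, and never meets the base plate. Thus it has exactly two
impacts, and $v^+=-k(x_j)/\sqrt{1+k(x_j)^2}$.

The remaining particles, a fraction $O(\delta)$, rebound vertically. Hence
\[
\lim_{\delta\to0}R[y]=\frac12\int_0^1\Bigl(1-\frac{k}{\sqrt{1+k^2}}\Bigr)dx ,
\]
which tends to \eqref{T} as $\eta\to0$. For $d>3$ we let $y$ be independent of
the additional variables. Together with Proposition~\ref{prop:T}, this proves
the following.

\begin{theorem}\label{th:multi}
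If $d\ge3$ and $2\le m\le\infty$, then $R_{d,m}=T$.
\end{theorem}

The construction can be adapted to Newton's own base, the unit disc. Divide it
into equal sectors, each described by $-\delta^2<\vartheta<\delta$ in a
suitable polar angle; now $2\pi/(\delta+\delta^2)$ is an integer. In a sector,
let $e$ be the unit vector of the side $\vartheta=\delta$, let $e'$ be its
normal pointing into the sector, and put $x=1-X\cdot e=1-|X|+O(\delta^2)$.
Cell $j$ is the set $\vartheta>\delta^2$, $x_j<x<x_{j+1}$, and we keep only
the indices with $\eta\le x_j\le1-\eta$.

The wall of the rib starts on the circle at $\vartheta=0$ and runs inwards. It
is radial, except for one segment of length $\ell^2$ for each $j$, whose
midpoint $F_j$ lies on the line $x=x_j$. Along this segment $\vartheta$
increases, and its angle with the preceding radial part is
$\frac\pi4-\frac\delta2-\delta^{5/2}$. Thus $0\le\vartheta=O(\ell)$ on the
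wall. Define $y$ on the cells as in \eqref{double}. Put $y=H$ on the rib,
between $\vartheta=-\delta^2$ and the wall, and wherever $x$ exceeds its
values on all the cells. Put $y=0$ elsewhere.

In cell $j$, both $X$ and $F_j-X$ have non-negative components in the frame
$(e,e')$, so $|X-F_j|$ decreases outwards along each radius. Since
$(F_j-F_{j+1})\cdot e'=O(\ell\delta)$, the estimate \eqref{jump} still holds.
Hence $y$ is non-increasing along radii. The particles from cell $j$ arrive
over $F_j$ with direction $e'+O(\delta^3)$. They leave at the angle
$2\delta^{5/2}+O(\delta^3)$ to the outward radius, on the side away from the
rib. So they keep $\vartheta<\delta^2$, and reach the circle after a horizontal
path of length $x_j+O(\delta)$. Their final vertical velocities are as before.
The matching lower bound is the proof of Proposition~\ref{prop:T}, with
$1-|X|$ in place of $x$. We have proved the following.

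\begin{theorem}
Let $m\ge2$. Consider the piecewise smooth functions $0\le y\le H$ on the unit
disc, with jumps allowed, that are non-increasing along every radius and
reflect almost every particle at most $m$ times. The infimum of their
resistance $\int\frac12(1+v^+)\,dX$ is
\[
\pi\int_0^1\Bigl(1-\frac{H}{\sqrt{H^2+(1-\rho)^2}}\Bigr)\rho\,d\rho .
\]
\end{theorem}

This is the value found in \cite{P16} with no monotonicity imposed.

\section{Single-impact problem in dimension four and higher}
\label{sec:four}

We shall use a classical theorem of Nikodym \cite{N}.

\begin{theorem}[Nikodym]\label{th:N}
There is a measurable set $N\subset[0,1]^2$ of area $1$ such that through each
$z\in N$ passes a straight line that meets $N$ only at $z$.
\end{theorem}

We begin with the lower bound, which holds in every dimension. Let
$y\in\mathcal W_{d,1}$. In \eqref{sic} take $t=x/p$, or let $t\to\infty$ if
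$p=0$. Since $y\ge0$, we obtain
\begin{equation}\label{exit}
x\,(p^2+|q|^2-1)\le2yp .
\end{equation}
With $w=yp\ge0$, this reads
\[
\frac{1}{1+p^2+|q|^2}\ge\frac{x}{2(x+w)} .
\]
The function $y^2/2$ is non-decreasing in $x$, so $\int_0^rw\,dx\le H^2/2$. We
are led to an optimal control problem with control $w\ge0$ and Hamiltonian
\[
\mathcal H(x,w)=-\frac{x}{2(x+w)}-\frac{w}{2a},\qquad a>0 .
\]
For $x>0$ this is strictly concave in $w$, and its maximum is at
\[
\hat w(x)=\max\{\sqrt{ax}-x,\,0\}.
\]
We fix $a$ by the condition $\int_0^r\hat w\,dx=H^2/2$. There are two cases:
\begin{align*}
H\le\tfrac{\sqrt3}{3}r:&\qquad a=\sqrt3\,H\le r,
&\int_0^r\frac{x\,dx}{2(x+\hat w)}&=\frac a3+\frac{r-a}{2}=S;\\
H\ge\tfrac{\sqrt3}{3}r:&\qquad \sqrt a=\frac{3(r^2+H^2)}{4r^{3/2}}\ge\sqrt r,
&\int_0^r\frac{x\,dx}{2(x+\hat w)}&=\frac{r^{3/2}}{3\sqrt a}=S.
\end{align*}
Consequently, for almost every section,
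\begin{multline}\label{excess}
\int_0^r\frac{dx}{1+p^2+|q|^2}-S
=\int_0^r\Bigl(\frac{1}{1+p^2+|q|^2}-\frac{x}{2(x+w)}\Bigr)dx\\
+\int_0^r\bigl(\mathcal H(x,\hat w)-\mathcal H(x,w)\bigr)dx
+\frac1{2a}\Bigl(\frac{H^2}{2}-\int_0^rw\,dx\Bigr).
\end{multline}
The two integrands on the right and the last term are non-negative. Hence
$R_{d,1}\ge S$.

The profile associated with $\hat w$ is
$\hat y(x)=\bigl(2\int_0^x\hat w\bigr)^{1/2}$. It is $C^1$ on $(0,r]$, it
satisfies $\hat y(r)=H$, and
\[
\hat y(x)^2=\tfrac43\sqrt a\,x^{3/2}-x^2\quad(x\le a),\qquad
\hat y(x)=H\quad(x\ge a).
\]
In particular, $\hat y(x)/x$ is strictly decreasing. For a non-decreasing
profile $Y$, put
\[
G_Y=1+\frac{2YY'}{x}-Y'^2 .
\]
This is the value of $|q|^2$ that gives equality in \eqref{exit}. If
$xY'\le Y$, as is the case for $\hat y$, then $G_Y\ge1$.

To approach $S$, most sections must be close to $\hat y$ and must send their
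particles obliquely down to the edge. These particles travel below the profile
$\hat y$, so they have to miss nearly all the other sections. If the span is
two-dimensional, Theorem~\ref{th:N} makes this possible.

\begin{lemma}\label{lem:mirror}
For every $\varepsilon\in(0,1)$ there are a finite union $M\subset[0,1]^2$ of
disjoint closed squares, of area greater than $1-\varepsilon$, and a function
$\varphi:M\to[-\varepsilon,\varepsilon]$, affine with $|\nabla\varphi|=1$ on
each square, with the following property. If $z\in M$, $t\ge0$ and
$z'=z-t\nabla\varphi(z)\in M$, then
\begin{equation}\label{drop}
\varphi(z')\le\varphi(z)-t/2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/8$ and $\gamma=\eta/6$. Take a compact set $K\subset N$
of area greater than $1-\varepsilon/2$. Call a unit vector $\omega$ \emph{free}
at $z\in K$ if $z+t\omega\notin K$ for all $t>0$. Every point of $K$ has a free
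vector. The pairs $(z,\omega)$ with $\omega$ free at $z$ form a $G_\delta$
subset of $K\times S^1$, because the condition restricted to $t\in[1/n,n]$ is
open. So, for each unit vector $e$, the set of points having a free vector
within $\gamma$ of $e$ is analytic, and hence measurable. Finitely many of
these sets cover $K$.

By inner regularity, we can therefore find disjoint non-empty compact sets
$K_1,\dots,K_J\subset K$ and unit vectors $e_1,\dots,e_J$ such that: the total
area of the $K_j$ exceeds $1-\varepsilon/2$; each $K_j$ has diameter less than
$\varepsilon/2$; and each point of $K_j$ has a free vector within $\gamma$ of
$e_j$. Fix points $z_j\in K_j$, and $\delta>0$ such that the mutual distances
of the $K_j$ are at least $3\delta$.

If $\omega$ is free at $\zeta$, the closed ray $\zeta+[\delta,\infty)\omega$ is
at positive distance from $K$, and its small translates keep half of this
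distance. By compactness there is $\rho>0$ such that every $\zeta\in K_j$ has a
unit vector $\omega$ with
\begin{equation}\label{far}
|\omega-e_j|\le\gamma,\qquad
\operatorname{dist}(\zeta+t\omega,K)\ge\rho\quad\text{for all }t\ge\delta .
\end{equation}

Divide $[0,1]^2$ into equal squares of diameter
$\sigma<\min\{\rho/2,\delta,\varepsilon/2\}$. Each meets at most one $K_j$. In
each square that does meet some $K_j$, choose a point $\zeta\in K_j$ and a
vector $\omega$ satisfying \eqref{far}. Shrink the square about its centre by
the factor $1-2\eta$, and put on the smaller square
\[
\varphi(z)=-e_j\cdot(\zeta-z_j)-\omega\cdot(z-\zeta).
\]
Let $M$ be the union of the smaller squares. Its area exceeds
$(1-4\eta)(1-\varepsilon/2)>1-\varepsilon$. Moreover
$|\varphi|\le\varepsilon$ and
$|\varphi(z)+e_j\cdot(z-z_j)|\le\gamma\sigma$.

Let $z$ lie in the square with data $j,\zeta,\omega$, and let
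$z'=z+t\omega\in M$. If $z'$ is in the same square, \eqref{drop} is clear.
Otherwise $t\ge\eta\sigma$. Let $\zeta'\in K$ be the point chosen for the
square of $z'$. Then $|\zeta+t\omega-\zeta'|\le2\sigma<\rho$, so $t<\delta$ by
\eqref{far}. It follows that $|\zeta-\zeta'|<3\delta$, and so $\zeta'\in K_j$.
Therefore
\[
\varphi(z')-\varphi(z)\le-t\,e_j\cdot\omega+2\gamma\sigma
\le-\Bigl(1-\gamma-\frac{2\gamma}{\eta}\Bigr)t\le-\frac t2 . \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:YQ}
Let $Y,Q\in C^1[0,r]$ satisfy $0<Y<H$, $Y'>0$ and $Q>0$ on $[0,r]$, and
$Q^2<G_Y$ on $(0,r]$. Then
\[
R_{4,1}\le\int_0^r\frac{dx}{1+Y'^2+Q^2}.
\]
\end{proposition}

\begin{proof}
Put $L=2r\max Q/\min Y'$, and let $\kappa>0$ be small. Apply
Lemma~\ref{lem:mirror} with $\varepsilon=\kappa^2$. Replace $M$ by
$\kappa^{-1}M$ and $\varphi(z)$ by $\kappa^{-1}\varphi(\kappa z)$, and repeat
both with period $\kappa^{-1}+2L$ in each variable. Now $|\varphi|\le\kappa$,
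the property \eqref{drop} holds for $0\le t\le L$, and the density of $M$ tends
to $1$ as $\kappa\to0$. Define
\[
y(x,z)=Y(x)+Q(x)\varphi(z)\quad\text{for $z$ in the interior of $M$},
\]
and $y=0$ elsewhere. Over $M$ we have $p=Y'+Q'\varphi$ and $q=Q\nabla\varphi$.
For small $\kappa$, we have there $0<y<H$ and $p\ge\frac12\min Y'$. So $y$ is a
wing.

Particles with $z\notin M$ rebound vertically. Consider one with $z$ in the
interior of $M$. The inequality $x(Y'^2+Q^2-1)<2YY'$ holds on the compact
interval $[0,r]$, so \eqref{exit} holds strictly for small $\kappa$. This means
that the ray \eqref{ray} has positive height until it reaches the edge. It thus
passes above all points with span coordinate outside $M$.

Suppose next that $x'=x-tp\ge0$ and $z'=z-tq\in M$. Then $tQ(x)\le L$, and
\eqref{drop} gives $\varphi(z')\le\varphi(z)-tQ(x)/2$. In particular
$t=O(\kappa)$. By uniform continuity,
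\[
y(x',z')\le y(x',z)-\frac t2\,Q(x)Q(x')
=y(x,z)-t\Bigl(p^2+\frac{|q|^2}{2}+o(1)\Bigr),
\]
uniformly as $\kappa\to0$. The ray is higher than this by
$\frac t2(1+p^2+o(1))$. Hence $y\in\mathcal W_{4,1}$ for small $\kappa$, and
\eqref{newton} tends to the stated integral.
\end{proof}

We apply this, for $0<\eta<1$, to
\[
Y(x)=(1-\eta)\,\hat y\bigl((1-\eta)x+\eta r\bigr)+\frac{\eta Hx}{2r}.
\]
This function is $C^1$ on $[0,r]$, with $0<Y<H$, $Y'>0$ and $xY'\le Y$. So
$G_Y\ge1$ is continuous on $(0,r]$ and tends to $+\infty$ at $0$. We can
therefore choose positive functions $Q\in C^1[0,r]$ such that $Q^2<G_Y$ and
$Q^2\to G_Y$ pointwise. By dominated convergence,
\[
R_{4,1}\le\int_0^r\frac{x\,dx}{2(x+YY')} .
\]
As $\eta\to0$ we have $YY'\to\hat w$ on $(0,r]$, and the integral tends to $S$.
For $d>4$ we again let $y$ be independent of the additional variables.

\begin{theorem}\label{th:S}
In every dimension, $R_{d,1}\ge S$. If $d\ge4$, then $R_{d,1}=S$. In
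particular, for $d\ge4$ and $H\ge r$, the single-impact infimum is exactly
$4/9$ of the planar minimum $P$.
\end{theorem}

\begin{remark}
No single-impact wing has resistance $S$. By \eqref{excess}, it would satisfy
$y=\hat y$ almost everywhere, so that $q=0$, and also $|q|^2=G_{\hat y}\ge1$.
Moreover $S>T$. Indeed $\hat w\le\hat y^2/x\le H^2/x$, whence
\[
\frac{x}{2(x+\hat w)}\ge\frac12\Bigl(1-\frac{H^2}{H^2+x^2}\Bigr)
>\frac12\Bigl(1-\frac{H}{\sqrt{H^2+x^2}}\Bigr).
\]
\end{remark}

\section{Single-impact problem in dimension three}

Now the span is a line, and an oblique ray passes over a whole interval of
sections. This prevents the bound $S$ from being sharp.

\begin{proposition}\label{prop:gap}
$R_{3,1}>S$ for all $r,H>0$.
\end{proposition}

\begin{proof}
We discard the null set of sections on which \eqref{sic} does not hold for
almost every $x$. Call a section \emph{$\varepsilon$-good} if the left side of
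\eqref{excess} is at most $\varepsilon$.

Consider any sequence of $\varepsilon_n$-good sections, possibly of different
wings, with $\varepsilon_n\to0$. Along a subsequence, both integrands on the
right of \eqref{excess} tend to zero almost everywhere. By the strict concavity
of $\mathcal H$, $w_n\to\hat w$ almost everywhere. Monotonicity gives
\[
2\int_0^xw_n\le y_n(x)^2\le H^2-2\int_x^rw_n ,
\]
so $y_n\to\hat y$ pointwise, by Fatou's lemma. The convergence is uniform,
since the $y_n$ are monotone and $\hat y$ is continuous. It follows that
$p_n\to\hat y'$ and $q_n^2\to G_{\hat y}$ almost everywhere.

Fix $0<x_0<\min\{a,r\}$, and put $p_0=\hat y'(x_0)>0$,
$q_0=G_{\hat y}(x_0)^{1/2}\ge1$ and $D=x_0q_0/p_0$. By the preceding paragraph,
for each $\nu>0$ there is $\varepsilon>0$, independent of the wing, such that
every $\varepsilon$-good section has two properties. It is uniformly within
$\nu$ of $\hat y$; and it contains a point where \eqref{sic} holds and
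$(x,y,p,|q|)$ is within $\nu$ of $(x_0,\hat y(x_0),p_0,q_0)$.

A ray \eqref{ray} with exactly these limiting data reaches the abscissa
$\lambda x_0$ at height $\lambda\hat y(x_0)$, having moved $(1-\lambda)D$ along
the span. Since $\hat y(x)/x$ is strictly decreasing,
\[
\min_{1/3\le\lambda\le2/3}\bigl(\hat y(\lambda x_0)-\lambda\hat y(x_0)\bigr)>0 .
\]
Take $\nu$ small. Then the ray from the chosen point of an $\varepsilon$-good
section $z$ is, on the middle third of its way to the edge, more than $\nu$
below $\hat y$. By \eqref{sic}, none of the sections under this part of the ray
is $\varepsilon$-good. They fill an interval of length at least $D/4$ in
$[z-D,z+D]$.

Any interval of length $3D$ now contains a set of measure at least $D/4$ of
sections that are not $\varepsilon$-good: either its middle third has no good
section, or we apply the above to one. By \eqref{excess},
$R[y]\ge S+\varepsilon/12$.
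\end{proof}

For an upper bound we cut grooves into the planar minimizer. Let $\psi$ be the
$2$-periodic function equal to $((|z|+1)^2-4)/4$ on $[-1,1]$, which is the
hollow of \cite{AP}. It is convex on this interval, and each of its two
parabolic arcs reflects the particles upwards through the opposite rim. Thus
\begin{equation}\label{psi}
\psi(z-t\psi'(z))\le\psi(z)+\frac t2\bigl(1-\psi'(z)^2\bigr)\qquad(t\ge0).
\end{equation}
The slope $|\psi'|$ is uniformly distributed on $[\frac12,1]$, and
$\langle1/(1+\psi'^2)\rangle=c_0$.

\begin{proposition}\label{prop:groove}
$R_{3,1}\le c_0P$, and continuous wings suffice for this bound.
\end{proposition}

\begin{proof}
For $k\ge0$ let $\beta=\sqrt{1+k^2}$ and
$y_k=kx+\varepsilon\beta\bigl(1+\psi(z/\varepsilon)\bigr)$. Then $p=k$,
$q=\beta\psi'$ and $1+p^2+q^2=(1+k^2)(1+\psi'^2)$. By \eqref{psi},
\[
y_k(x-tp,z-tq)-y_k(x,z)\le-tk^2+\frac{t\beta^2}{2}(1-\psi'^2)
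=\frac t2\,(1-p^2-q^2).
\]
Condition \eqref{sic} is preserved by adding constants and by taking minima.
So, with $k=\max\{1,H/r\}$ and $\varepsilon<H$, the function
$\min\{y_k,\ y_0+H-\varepsilon\}$ belongs to $\mathcal W_{3,1}$. Its resistance
tends to $c_0P$ as $\varepsilon\to0$.
\end{proof}

For thin wings these grooves are nearly optimal. We cannot apply the theorem of
\cite{AP} directly, because a slice $x=\text{const}$ satisfies the planar
single-impact condition only approximately, and only on a subset.

\begin{proposition}\label{prop:thin}
$R_{3,1}\ge r\bigl(c_0-7(H/r)^{2/3}\bigr)$.
\end{proposition}

\begin{proof}
We may take $r=1$ and $H=\lambda^3$, $0<\lambda<1$. Let
$y\in\mathcal W_{3,1}$. Call a regular point $(x,z)$ \emph{calm} if \eqref{sic}
holds there and
\[
y(x,z)-y(x',z)\le\lambda(x-x')\qquad\text{for all }x'\in[0,x].
\]
At such a point $p\le\lambda$. By F.~Riesz's rising sun inequality for monotone
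functions, in almost every section the points that are not calm have measure at
most $H/\lambda=\lambda^2$. Put $\beta=\sqrt{1+\lambda^2}$. Let $s=|q|/\beta$ at
calm points, and $s=0$ elsewhere. At calm points
$1+p^2+q^2\le\beta^2(1+s^2)$, and so
\begin{equation}\label{calm}
R[y]\ge\int_0^1\Bigl\langle\frac1{1+s^2}\Bigr\rangle dx-2\lambda^2 .
\end{equation}

Fix $x\ge\lambda^2$, $\sigma\in[\frac12,1]$, and an interval $I$ of the span of
length $x/(2\lambda)$. Put $\tau=(1-\sigma^2)/(2\sigma)$. Let $E$ be the set of
$z\in I$ at which $s\ge\sigma$ and $q<0$. Take $z<z'$ in $E$, evaluate $p,q,s$
at $(x,z)$, and put $t=(z'-z)/(\beta s)$. Then $tp\le x$. Using first that
$(x,z')$ is calm, and then \eqref{sic}, we get
\begin{align*}
y(x,z')-y(x,z)&\le\lambda tp+\frac t2\,(1-p^2-q^2)\\
&\le\frac{t\beta^2}{2}(1-s^2)\le\beta\tau\,(z'-z).
\end{align*}
So $y(x,z)/\beta-\tau z$ is non-increasing on $E$. Its derivative there is
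$-(s+\tau)$, and its oscillation on $I$ is at most $H+\tau|I|$. Extending it
monotonically from $E$ to $I$, we obtain $\int_E(s+\tau)\,dz\le H+\tau|I|$. The
same holds for the points with $q>0$. We add the two bounds and average over
the position of $I$. Since $2H/|I|\le4\lambda^2$, the distribution function
$\mu(\sigma)=\langle\mathbf 1_{\{s\ge\sigma\}}\rangle$ satisfies
\begin{equation}\label{weak}
A(\sigma)\mu(\sigma)+\int_\sigma^\infty\mu\le2\tau+4\lambda^2,
\qquad A(\sigma)=\sigma+\tau=\frac{1+\sigma^2}{2\sigma}\ge1 .
\end{equation}
In particular $\mu(1)\le4\lambda^2$.

Let $\mu_0$ be the distribution function of $|\psi'|$. It equals $1$ on
$[0,\frac12]$, $2(1-\sigma)$ on $[\frac12,1]$, and $0$ afterwards. On
$[\frac12,1]$ it satisfies $A\mu_0+\int_\sigma^1\mu_0=2\tau$. By \eqref{weak},
the function $\Delta=\mu-\mu_0-4\lambda^2$ therefore satisfies
\begin{equation}\label{Delta}
A\Delta+\int_\sigma^1\Delta\le0\quad\text{on }[\tfrac12,1],
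\qquad \Delta\le0\quad\text{elsewhere}.
\end{equation}
Put
\[
b(\sigma)=\frac{2\sigma}{(1+\sigma^2)^2},\qquad
W(\sigma)=\frac1{1+\sigma^2}\int_{1/2}^\sigma2t\,b(t)\,dt ,
\]
so that $AW'+W=b$. On $[\frac12,1]$ we have $b\ge\frac12$ and $2tb(t)\le1$.
Hence $W\le\frac12\le b$ and $W'\ge0$ there. Multiplying the first inequality in
\eqref{Delta} by $W'$ and integrating gives $\int_{1/2}^1b\Delta\le0$, and so
$\int_0^\infty b\Delta\le0$. Since $\int_0^\infty b=1$,
\[
\Bigl\langle\frac1{1+s^2}\Bigr\rangle=1-\int_0^\infty b\mu
\ge1-\int_0^\infty b\mu_0-4\lambda^2=c_0-4\lambda^2 .
\]
This holds for all $x\ge\lambda^2$, and \eqref{calm} yields
$R[y]\ge c_0-7\lambda^2$.
\end{proof}

Propositions~\ref{prop:gap}, \ref{prop:groove} and \ref{prop:thin} give our
last result.

\begin{theorem}
For all $r,H>0$,
\[
S<R_{3,1}\le c_0P\qquad\text{and}\qquad
R_{3,1}\ge r\bigl(c_0-7(H/r)^{2/3}\bigr).
\]
In particular, $R_{3,1}/P\to c_0$ as $H/r\to0$.
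\end{theorem}

\section{Conclusion}

The minimum $P$ of the restricted planar problem cannot be lowered within the
plane, but it can be lowered by letting the monotone section vary along a span.
For periodic wings with vertical walls allowed, we have found the exact gain in
all cases but one. With two or more impacts and $d\ge3$, the infimum is $T$,
which is asymptotic to $P/12$ for tall wings. With one impact and $d\ge4$ it is
$S$, which equals $\frac49P$ whenever $H\ge r$. With one impact and $d=3$ it
lies in $(S,c_0P]$, and the upper end is asymptotically exact for thin wings.
The value of $R_{3,1}$ for a fixed ratio $H/r$ remains open. Our lower bounds
apply in particular to continuous wings, but the constructions approaching $S$
and $T$ use walls, and we have not shown that these can be removed.

\end{document}
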